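# Sharp Finite-Sample Bounds for Likelihood Ratio Tests Against Tree Ordered Alternatives in Heteroscedastic One-way ANOVA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control and $k$ treatments are compared using independent normal samples of sizes $n_i\ge2$ with unknown, unequal variances. The null distribution of the likelihood ratio depends on the variances, and its critical points have been obtained asymptotically or by the bootstrap. We study the least favourable null distribution, for every $k$ and every level, for two statistics. The first is the ordinary likelihood ratio, when at most two distinct sample sizes remain after one largest sample is set aside. The second is its modification weighted by degrees of freedom, with arbitrary sample sizes.

Against unrestricted alternatives, the least favourable law is that of a sum of $k$ independent one-sample statistics. Against the tree order, it is an equal mixture of sums of $k-1$ and $k$ such terms, provided the control sample is no larger than the largest treatment sample. For a larger control we obtain upper and lower bounds of this form. For the ordinary statistic in every design, multiplication by $1-3/(2\min n_i)$ makes the $\chi^2_k$ and $\frac12\chi^2_{k-1}+\frac12\chi^2_k$ critical points valid in finite samples. The constant $3/2$ cannot be reduced.

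## 1 Introduction

Experiments comparing several treatments with a control often have small groups with different variances. The usual model is
$$X_{ij}\sim N(\mu_i,\sigma_i^2),\qquad j=1,\dots,n_i,\quad i=0,1,\dots,k,$$
where the observations are independent, $k\ge1$, $n_i\ge 2$, and group $0$ is the control. The hypotheses are
$$H_0:\mu_0=\dots=\mu_k,\qquad H_1:\mu_0\le\mu_i\ \text{ for all } i,\ \text{ with some inequality strict}.\tag{1.1}$$

Bartholomew (1961) derived the likelihood ratio test (LRT) for known variances, and Robertson and Wright (1985) treated a common unknown variance. With known variances the null law is a chi-bar-squared distribution. It is bounded by the equal mixture of $\chi^2_{k-1}$ and $\chi^2_k$; see Perlman (1969) and Robertson, Wright and Dykstra (1988).

Halder, Mondal and Kumar (2025) introduced the LRT for (1.1) with unknown, unequal variances. They define its critical point by requiring that the supremum of the rejection probability over $H_0$ equal $\alpha$. As that supremum was unavailable, they use a parametric bootstrap, supported by a consistency theorem and by simulation.

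Finite-sample guarantees are known for other statistics. Hsu (1938), Hájek (1962) and Mickey and Brown (1966) bounded the studentized difference of two means by a Student law. Qiu and Zhang (2018) gave a multivariate version for proportional covariances, and Wang and Liu (2026) studied the optimality of Hsu's interval. Taraldsen (2026) proved the validity of the fiducial interval for one linear combination of means. Spjøtvoll (1972) handled all linear combinations simultaneously by adding one pivot for each group.

The LRT is harder to treat. Its profile log-likelihood is not quadratic and may have several maxima (Sugiura and Gupta, 1987; Drton, 2008). Its small-sample behaviour has been studied by expansions (Lawley, 1956; Jensen, 1992) and by simulation (Belloni and Didier, 2008). Adding one pivot for each group gives a bound with $k+1$ terms, which has the wrong number of degrees of freedom even in large samples.

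In this paper we evaluate the supremum for any number of treatments. The exact results cover the ordinary LRT when at most two distinct sample sizes remain after one largest sample is set aside. They cover all sample sizes when the statistic is weighted by degrees of freedom. For the tree order, equality also requires that the control not be strictly the largest sample. We then deduce a finite-sample form of Wilks' theorem for the ordinary LRT in every design. To our knowledge, the published literature has no such results for three or more groups.

The proof writes the profile likelihood in terms of two translates of one convex function. This reduces the problem to comparing caps of its level surfaces, which we do with Gegenbauer's product formula. No unimodality of the likelihood is assumed.

Sect. 2 defines the tests and states the exact results. Sect. 3 derives them from the cap inequality, whose proof is in the Appendix. Sect. 4 treats the ordinary LRT in arbitrary designs. Robustness is discussed in Sect. 5 and an example in Sect. 6. Sect. 7 records what remains open.

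## 2 Likelihood Ratio Test

Let $\bar X_i$ be the sample means, $s_i^2=n_i^{-1}\sum_j(X_{ij}-\bar X_i)^2$ and $\nu_i=n_i-1$. Put
$$\ell_i(t)=\log\{1+(\bar X_i-t)^2/s_i^2\},\qquad I=\{\mu:\mu_0\le\mu_i,\ i=1,\dots,k\}.$$
For positive weights $w_i$, define
$$\Lambda=\min_{t\in\mathbb R}\sum_{i=0}^k w_i\ell_i(t),\qquad T=\Lambda-\min_{\mu\in I}\sum_{i=0}^k w_i\ell_i(\mu_i).\tag{2.1}$$
Both minima are global.

When $w_i=n_i$, maximizing over the variances shows that $T$ is $-2\log$ of the likelihood ratio for (1.1). Likewise, $\Lambda$ is the statistic for $H_0$ against unrestricted means. The choice $w_i=\nu_i$ is the modification that Bartlett (1937) made in testing equality of variances. In a balanced design the two choices give equivalent tests.

**Condition 1.** One of the following holds:

(a) $w_i=n_i-1$, and the sample sizes are arbitrary;

(b) $w_i=n_i$, and after one largest sample is deleted the remaining sample sizes take at most two distinct values.

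Case (b) includes every design with $k\le2$. It also includes every design with equal treatment sizes, whatever the size of the control.

Throughout, $Y_0,\dots,Y_k$ are independent one-sample statistics:
$$Y_i\overset{d}{=}w_i\log(1+t_{\nu_i}^2/\nu_i),\qquad\text{equivalently}\qquad e^{-Y_i/w_i}\sim\mathrm{Beta}(\nu_i/2,1/2).$$

**Theorem 1.** *Assume Condition 1, and let $m$ be the index of a largest sample. For every $c\ge0$,*
$$\sup_{H_0}P(\Lambda>c)=P\Big(\sum_{i\ne m}Y_i>c\Big).$$
*The supremum is approached as $\sigma_m\to0$ with the other variances fixed.*

For the tree order, label the treatments so that $n_k=\max_{i\ge1}n_i$. Put $S=Y_1+\dots+Y_{k-1}$ and
$$\beta_i(c)=\tfrac12P(S>c)+\tfrac12P(S+Y_i>c),\qquad i\in\{0,k\}.$$

**Theorem 2.** *Assume Condition 1, and let $c\ge0$. If $n_0\le n_k$, then*
$$\sup_{H_0}P(T>c)=\beta_0(c).$$
*The supremum is approached as $\sigma_0\to\infty$ and $\sigma_k\to0$ with the other variances fixed. If $n_0>n_k$, then*
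$$\beta_0(c)\le\sup_{H_0}P(T>c)\le\beta_k(c).$$

Thus, under Condition 1 and $n_0\le n_k$, the solution of $\beta_0(c)=\alpha$ is the smallest constant critical point that is valid for all variances. It depends only on the sample sizes. The test can be carried out as follows.

**Algorithm 1** (test against the tree order, under Condition 1)

*Step 1.* Find $\Lambda$ by comparing the values of $\sum w_i\ell_i(t)$ at the real roots of
$$\sum_i w_i(t-\bar X_i)\prod_{l\ne i}\{s_l^2+(t-\bar X_l)^2\}.$$

*Step 2.* The second minimum in (2.1) is the minimum over $t$ of $w_0\ell_0(t)+\sum_{i\ge1}w_i\ell_i(t)\mathbf 1\{\bar X_i<t\}$. Compare its values at the real roots of the analogous polynomials, formed from the control and the $r$ treatments with the smallest sample means, for $r=0,\dots,k$.

*Step 3.* If $T>0$, report the p-value $\beta_0(T)$ when $n_0\le n_k$, and $\beta_k(T)$ otherwise. If $T=0$, report $1$.

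**Remark 1.** Apply Theorem 1 after subtracting hypothesized values of $\mu_i-\mu_0$ from the treatment samples. Under Condition 1, this gives a likelihood confidence region for the $k$ differences whose infimum coverage is exactly $1-\alpha$.

**Remark 2.** Replacing $I$ by a subcone can only decrease $T$. The upper bounds for $T$ therefore hold for every partial order that has the control as its least element.

## 3 Least Favourable Variances

Let $h(z)=\log\cosh z$. For $a>0$, put $B(a)=\int_{\mathbb R}e^{-ah(z)}dz$, and let $P_a$ be the law with density $e^{-ah}/B(a)$.

Under $H_0$ we may take the common mean to be zero. Define $\rho_i$ and $Z_i$ by
$$\rho_i=(\bar X_i^2+s_i^2)^{1/2},\qquad \sinh Z_i=\bar X_i/s_i .$$
The $i$th sample vector has length $\sqrt{n_i}\rho_i$, while $Z_i$ depends only on its direction. Hence the $Z_i$ are independent of each other and of $\rho=(\rho_0,\dots,\rho_k)$. Since $\sqrt{\nu_i}\sinh Z_i$ is Student's statistic, $Z_i\sim P_{\nu_i}$. We realize $Y_i$ as $w_i\ell_i(0)=2w_ih(Z_i)$.

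For $|t|<\min_i\rho_i$, define $d=d(t)$ by $\tanh d_i=t/\rho_i$. Then
$$e^{\ell_i(t)}=\cosh^2Z_i\,(1-2\tanh d_i\tanh Z_i+\tanh^2d_i)=\frac{\cosh Z_i\cosh(Z_i-2d_i)}{\cosh^2d_i}.$$
In terms of the even convex function $V(z)=\sum_iw_ih(z_i)$, this reads
$$\sum_iw_i\ell_i(t)=V(Z)+V(Z-2d)-2V(d).\tag{3.1}$$

Put
$$H_d=\{z:V(z-2d)<V(z)\},\qquad K_d=H_d\cup(-H_d).$$
The union is disjoint, because $2V(z)\le V(z-2d)+V(z+2d)$. The set $K_d$ cuts two opposite caps from a level surface of $V$. The next result says that, for a given value of $V(d)$, these caps have least mass when $d$ points along the axis of a largest sample.

**Proposition 1** (cap inequality). *Let $w_i,\nu_i$ be finitely many positive real numbers, let $\theta_i=\nu_i/w_i$, and let $Z_i\sim P_{\nu_i}$ be independent. Let $w_m=\max_iw_i$. Suppose there are $\theta\in(0,\theta_m]$ and a possibly empty set $J\not\ni m$ such that*

1. *$\theta_i=\theta$ for $i\notin J\cup\{m\}$;*
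2. *the pair $(w_i,\nu_i)$ is the same for all $i\in J$, and $\theta_i\le\theta$ there.*

*Then, for every $d$ with positive entries and every Borel set $U$,*
$$P\{Z\in K_d,\ V(Z)\in U\}\ \ge\ P\{w_mh(Z_m)>V(d),\ V(Z)\in U\}.\tag{3.2}$$

The proof is in the Appendix. Condition 1 implies the hypotheses. In case (a), take $\theta=1$ and $J=\emptyset$. In case (b), take $\theta=1-1/n'$, where $n'=\max_{i\ne m}n_i$, and $J=\{i:n_i<n'\}$.

**Proof of Theorem 1.** Condition on $\rho$, and put $G=2V(Z)-\Lambda\ge0$.

As $t$ runs over $(0,\min\rho_i)$, the quantity $V(d(t))$ increases continuously from $0$ to $\infty$. Given $v>0$, choose $t$ with $V(d(t))=v$. If $Z\in K_d$, then (3.1), applied at $t$ or at $-t$, gives $G>2v$. By Proposition 1,
$$P\{G>2v,\ V(Z)\in U\}\ge P\{Y_m>2v,\ V(Z)\in U\}.$$
Use this for all $U$ and all rational $v>0$, and then use right continuity in $v$. It follows that, almost surely, $G$ is stochastically at least as large as $Y_m$ conditionally on $V(Z)$. Since
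$$\Lambda=2V(Z)-G,\qquad \sum_{i\ne m}Y_i=2V(Z)-Y_m,$$
the upper bound follows on averaging over $V(Z)$ and $\rho$.

For the lower bound, write $X_{ij}=\sigma_iE_{ij}$ with fixed standard normal $E_{ij}$. The $Y_i$ do not depend on the $\sigma_i$. Any minimizer $\hat t$ in the definition of $\Lambda$ satisfies $w_m\ell_m(\hat t)\le\sum_iY_i$, so $\hat t=O(\sigma_m)$ almost surely. As $\sigma_m\to0$, we get $w_i\ell_i(\hat t)\to Y_i$ for $i\ne m$. Hence
$$\liminf\Lambda\ge\sum_{i\ne m}Y_i\quad\text{almost surely}.\tag{3.3}$$
Fatou's lemma completes the proof. ∎

### 3.1 The tree order

Let $\Lambda'=\min_t\sum_{i\ge1}w_i\ell_i(t)$ be the statistic for the treatments alone. The next lemma replaces the half-space argument used for quadratic statistics by Perlman (1969).

**Lemma 1.** *For any positive weights and any sample sizes, under $H_0$,*
$$P(T>c)\le\tfrac12P(\Lambda>c)+\tfrac12P(\Lambda'>c).$$

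**Proof.** Let $t'$ attain the minimum defining $\Lambda'$. We first show that $\bar X_0\ge t'$ implies $T\le\Lambda'$. Take any $\mu\in I$.

If $\mu_0\le t'$, then $\ell_0(t')\le\ell_0(\mu_0)$. Hence $\Lambda\le w_0\ell_0(\mu_0)+\Lambda'$.

If $\mu_0>t'$, then $\mu_0$ lies between $t'$ and $\mu_i$ for every $i\ge1$. Each $\ell_i$ first decreases and then increases, so
$$\ell_i(\mu_0)\le\max\{\ell_i(t'),\ell_i(\mu_i)\}\le\ell_i(t')+\ell_i(\mu_i).$$
Now use $t=\mu_0$ in the definition of $\Lambda$.

In both cases $\Lambda\le\Lambda'+\sum_{i\ge0}w_i\ell_i(\mu_i)$. Minimizing over $\mu\in I$ gives $T\le\Lambda'$.

Changing the sign of all observations leaves $\Lambda$ and $\Lambda'$ unchanged, and replaces $(\bar X_0,t')$ by $(-\bar X_0,-t')$. Thus one of $T(X)$ and $T(-X)$ is at most $\Lambda'$, and both are at most $\Lambda$. The lemma follows because $X$ and $-X$ have the same law. ∎

**Proof of Theorem 2.** Condition 1 is inherited by the treatment samples. Theorem 1 therefore bounds $\Lambda'$ stochastically by $S$; for $k=1$ both are zero. It bounds $\Lambda$ by $S+Y_0$ if $n_0\le n_k$, and by $S+Y_k$ otherwise. Lemma 1 now gives the upper bounds.

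For the lower bound, let $\sigma_k\to0$ and $\sigma_0\to\infty$ in $X_{ij}=\sigma_iE_{ij}$. The argument for (3.3) gives $\liminf\Lambda\ge S+Y_0$.

Taking $\mu_i=\bar X_i$ for $i\ge1$ and $\mu_0=\min_{i\ge0}\bar X_i$ bounds the second minimum in (2.1) by $w_0\ell_0(\min_i\bar X_i)$. This bound is eventually zero if $\bar E_0<0$, and tends to $Y_0$ if $\bar E_0>0$. Therefore
$$\liminf T\ge S+Y_0\mathbf 1\{\bar E_0<0\}\quad\text{almost surely}.$$
The sign of $\bar E_0$ is symmetric and independent of $(S,Y_0)$. Fatou's lemma gives $\liminf P(T>c)\ge\beta_0(c)$. ∎

## 4 Size Control in Arbitrary Designs

We now consider the ordinary LRT without Condition 1. We interpret $\chi_0^2$ as $0$.

**Theorem 3.** *Let $w_i=n_i\ge2$ be arbitrary. Put $n_*=\min_in_i$ and $b=1-3/(2n_*)$.*

(i) *Under $H_0$, for all variances and all $c\ge0$,*
$$P(b\Lambda>c)\le P(\chi_k^2>c),\qquad P(bT>c)\le\tfrac12P(\chi^2_{k-1}>c)+\tfrac12P(\chi_k^2>c).$$
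*For each $k$, neither inequality holds for all designs if $3/2$ is replaced by a smaller constant.*

(ii) *If $m$ is the index of a largest sample, then for every $\eta>0$,*
$$\sup_{H_0}Ee^{\eta\Lambda}=\prod_{i\ne m}Ee^{\eta Y_i}.$$

**Proof.** (i) If $Z\sim P_\nu$ with $\nu\ge1$, the density of $h(Z)$ is proportional to $e^{-(\nu-1/2)y}(\sinh y)^{-1/2}$. Its ratio to $e^{-(\nu-1/2)y}y^{-1/2}$ is decreasing. Hence $2h(Z)$ is stochastically at most $\chi_1^2/(\nu-\frac12)$.

Let $\tilde\Lambda$ be the statistic with weights $\nu_i$. Then $\Lambda\le\frac{n_*}{n_*-1}\tilde\Lambda$. By Theorem 1 in case (a) and the preceding paragraph, $\tilde\Lambda$ is stochastically at most $\frac{n_*-1}{n_*-3/2}\chi_k^2$. This proves the first inequality. Applying it to $\Lambda$ and $\Lambda'$ in Lemma 1 proves the second.

In a balanced design, formula (A.4) of the Appendix gives
$$EY_i=2n\int_0^\infty\frac{e^{-(n-1)y}}{1+e^{-y}}\,dy=1+\frac3{2n}+O(n^{-2}).$$
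By Theorems 1 and 2, either inequality with a factor $b'$ in place of $b$ forces $b'EY_i\le1$. This fails for large $n$ if $3/2$ is reduced.

(ii) The inequality "$\ge$" follows from (3.3), which did not use Condition 1. For "$\le$", put $a_i=\nu_i-2\eta n_i$. If some $a_i\le0$, the product is infinite and there is nothing to prove. Otherwise $m$ maximizes both $a_i$ and $a_i/n_i$.

Condition on $\rho$. Let $\tilde P$ be the law under which the $Z_i\sim P_{a_i}$ are independent, and let $\tilde p$ be its density. With $M=Ee^{2\eta V(Z)}$,
$$Ee^{\eta\Lambda}=M\tilde Ee^{-\eta G},\qquad \prod_{i\ne m}Ee^{\eta Y_i}=M\tilde Ee^{-\eta Y_m}.$$
As in the proof of Theorem 1, it suffices to show that $\tilde P(K_d)\ge\tilde P\{n_mh(Z_m)>V(d)\}$.

The reflection $z\mapsto2d-z$ exchanges $H_d$ with its complement, up to a null set. Hence
$$\tilde P(K_d)=2\tilde P(H_d)\ge\int\min\{\tilde p(z),\tilde p(2d-z)\}\,dz=\tilde P(K_d^a),$$
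where $K_d^a$ is defined with weights $a_i$ in place of $n_i$. Proposition 1, with weights and exponents both equal to $a_i$, gives
$$\tilde P(K_d^a)\ge\tilde P\Big\{a_mh(Z_m)>\sum_ia_ih(d_i)\Big\}.$$
Finally, $\sum_ia_ih(d_i)\le(a_m/n_m)V(d)$. ∎

Since $b\to1$ as $n_*\to\infty$, the test based on $\Lambda$ has the same limiting critical point as the usual large-sample test. For $T$ with $k\ge2$, the limiting null law still depends on the variances. Any valid constant critical point is then conservative away from the least favourable configuration, as it is when the variances are known.

## 5 Robustness of the Bounds

The upper bounds in Theorems 1–3 use normality only through the directions of the sample vectors centred at the common mean. They remain true whenever these vectors are almost surely nonzero and their directions are independent, uniform on their spheres, and independent of the vector of lengths. The lengths may have any joint distribution.

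This covers randomly varying group variances and a spherical multivariate $t$ distribution within each group. It does not cover independent Laplace, $t$ or skewed errors.

## 6 An Application

Halder, Mondal and Kumar (2025) analyse a study of noise sensitivity with $k=3$ and sample sizes $(23,25,22,28)$. Their reported likelihood ratio, $0.0006892$, corresponds to $T=14.56$. This design is outside Condition 1(b), so we use Theorem 3 with $b=41/44$. Then $bT=13.57$, and
$$\sup_{H_0}P(T>14.56)\le\tfrac12P(\chi_2^2>13.56)+\tfrac12P(\chi_3^2>13.56)<0.0024 .$$
Under normality, their rejection of $H_0$ thus has a finite-sample guarantee for all variances.

The upper 5% point of the mixture is $7.045$ (Kodde and Palm, 1986). It gives the guaranteed critical point $7.045/b\approx7.56$ for $T$. Their bootstrap critical point, which refers to the estimated variances only, corresponds to $6.24$.

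## 7 Concluding Remarks

Under Condition 1, the worst case for the test of equal means occurs when a largest sample determines the common mean without error. For the tree order with $n_0\le n_k$, the control variance must in addition tend to infinity. In these cases the exact critical points are quantiles of sums of independent log-beta variables, or of mixtures of two such sums.

Two cases are not settled. First, we have not proved Theorems 1 and 2 for the ordinary weights $n_i$ when three or more distinct sizes remain after deleting a largest sample. There Theorem 3 supplies valid critical points and the exact worst-case exponential moments of $\Lambda$. Second, when the control is strictly the largest sample, Theorem 2 gives upper and lower bounds on the size rather than its value.

## Appendix: Proof of Proposition 1

For functions of $s>0$, write $f\succeq g$ if $f-g$ is the Laplace transform of a positive measure on $[0,\infty)$. The functions $f\succeq0$ are the completely monotone ones. They are closed under products, convergent positive mixtures, exponentiation, and substitutions $s\mapsto c_0+c_1s$ with $c_0\ge0$ and $c_1>0$ (Feller, 1971, Chap. XIII).

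Put $a_i=\nu_i+sw_i$ and define
$$Q=\int_{H_d}\prod_ie^{-a_ih(z_i)}\,dz,\qquad f_s(v)=\int_{\{z>0:\ w_mh(z)>v\}}e^{-a_mh(z)}\,dz .$$
A change of variable gives
$$f_s(v)=\int_v^\infty e^{-sy}p(y)\,dy,\qquad p(y)=w_m^{-1}e^{-\theta_my}(1-e^{-2y/w_m})^{-1/2}.$$
The two sides of (3.2) are finite measures in $U$. By uniqueness of Laplace transforms, (3.2) is equivalent to
$$Q\ \succeq\ f_s(V(d))\prod_{i\ne m}B(a_i).\tag{A.1}$$

For scalar $d>0$, let $L_d(z)=h(z)-h(z-2d)$. This function increases strictly from $-2d$ to $2d$, and $L_d(2d-z)=-L_d(z)$. In this notation, $H_d=\{\sum_iw_iL_{d_i}(z_i)>0\}$.

Lemmas A1 and A2 merge coordinates that have the same parameters. Lemmas A3 and A4 allow the parameters of one coordinate to be raised.

### A.1 Merging equal coordinates

Given $d_1,\dots,d_r>0$ and $\phi_2,\dots,\phi_r\in(0,\pi)$, set $D_1=d_1$ and define $D_i>0$ by
$$\cosh2D_i=\cosh2D_{i-1}\cosh2d_i+\sinh2D_{i-1}\sinh2d_i\cos\phi_i .$$
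Equivalently, with $\kappa_i=\tanh D_{i-1}\tanh d_i\in(0,1)$,
$$h(D_i)=h(D_{i-1})+h(d_i)+\log|\kappa_i+e^{\mathrm i\phi_i}|.\tag{A.2}$$

The next lemma is the classical product formula for spherical functions on hyperbolic space (see Koornwinder, 1984), in probabilistic form.

**Lemma A1.** *Let $a>0$. Let $Z,Z_1,\dots,Z_r\sim P_a$, and let $\phi_2,\dots,\phi_r$ have density $\sin^{a-1}\phi/B(a)$ on $(0,\pi)$, all independent. Then*
$$\sum_{i=1}^rL_{d_i}(Z_i)\overset d=L_{D_r}(Z).$$

**Proof.** Let $\phi$ have the stated density. Then $-\tanh Z\overset d=\cos\phi$, and
$$e^{-L_d(Z)}=\cosh2d-\tanh Z\sinh2d .$$
Let $C_N$ be the Gegenbauer polynomial of degree $N$ and index $a/2$, normalized by $C_N(1)=1$. Laplace's integral and Gegenbauer's product formula (Olver et al., 2010, §§18.10 and 18.17), continued to imaginary angles, state that
$$C_N(\cosh x)=E(\cosh x+\sinh x\cos\phi)^N,$$
$$C_N(\cosh x)\,C_N(\cosh y)=E\,C_N(\cosh x\cosh y+\sinh x\sinh y\cos\phi).$$
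Thus the bounded variables $e^{-L_{d_1}(Z_1)-L_{d_2}(Z_2)}$ and $e^{-L_{D_2}(Z)}$ have the same moments, and hence the same law. Induction on $r$ finishes the proof. ∎

**Lemma A2.** *Let $w,\nu>0$ satisfy $\nu/w\le\theta_m$, and put $a=\nu+sw$. For every $v_0\ge0$,*
$$\int_{(0,\pi)^{r-1}}f_s\big(v_0+wh(D_r)\big)\prod_{i=2}^r\sin^{a-1}\phi_i\,d\phi\ \succeq\ B(a)^{r-1}f_s\Big(v_0+w\sum_{i=1}^rh(d_i)\Big).$$

**Proof.** The case $r=1$ is an equality. Let $r=2$, $\kappa=\kappa_2$ and $v=v_0+wh(d_1)+wh(d_2)$.

Insert the integral for $f_s$, use (A.2), and substitute $u=y-w\log\sin\phi$. The left side becomes the Laplace transform of $u\mapsto\int_{E_\kappa}q_u(\phi)\,d\phi$, where
$$E_\kappa=\Big\{\phi:\frac{\sin\phi}{|\kappa+e^{\mathrm i\phi}|}>e^{(v-u)/w}\Big\},\qquad q_u(\phi)=\sin^{\nu-1}\phi\ \,p(u+w\log\sin\phi).$$
The right side is the same expression with $E_0$ in place of $E_\kappa$. It therefore suffices to show that
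$$\int_{E_\kappa}q_u\ge\int_{E_0}q_u\qquad\text{for every }u.\tag{A.3}$$

We first show that the two sets have equal length. The angle $\psi=\arg(\kappa+e^{\mathrm i\phi})$ increases from $0$ to $\pi$ with $\phi$. It satisfies
$$\sin\psi=\frac{\sin\phi}{|\kappa+e^{\mathrm i\phi}|},\qquad \phi=\psi+\arcsin(\kappa\sin\psi).$$
If $u\le v$, both sets are empty. Otherwise $E_\kappa$ corresponds to $\psi_0<\psi<\pi-\psi_0$, where $\psi_0=\arcsin e^{(v-u)/w}$. The arcsine term is the same at both endpoints. So $E_\kappa$ has length $\pi-2\psi_0$, as does $E_0$.

On both sets $u+w\log\sin\phi>0$. On that range $q_u$ is a decreasing function of $\sin\phi$, because $\nu-1-\theta_mw<0$ and $(1-e^{-2y/w_m})^{-1/2}$ decreases in $y$. Also $E_0$ is an upper level set of $\sin\phi$. Hence the values of $q_u$ on $E_\kappa\setminus E_0$ are at least its values on $E_0\setminus E_\kappa$. These two sets have equal length, which proves (A.3).

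For $r>2$, fix $\phi_2,\dots,\phi_{r-1}$ and apply the case $r=2$ to the pair $(D_{r-1},d_r)$. Multiply by $\prod_{i<r}\sin^{a-1}\phi_i\succeq0$ and integrate. Then apply the induction hypothesis with $v_0+wh(d_r)$ in place of $v_0$. ∎

### A.2 Raising the parameters of one coordinate

Let $g(y)=1/(1+e^{-y})$, and let a hat denote the Laplace transform in $y\ge0$. Since $B(a)=\sqrt\pi\,\Gamma(a/2)/\Gamma((a+1)/2)$, the integral formula for the digamma function gives
$$\int h\,dP_a=-B'(a)/B(a)=\hat g(a).\tag{A.4}$$
Write $\bar F_a(z)=P_a((z,\infty))$, and define
$$W_z(y)=\int_0^zg\big(y+h(z)-h(t)\big)\,dt,\qquad\gamma(z)=h(z)\coth z,\quad\gamma(0)=0 .$$
Both are odd in $z$. We write $W_z'$ for the derivative in $y$.

**Lemma A3.**

(i) $-B(a)\,\partial_a\bar F_a(z)=e^{-ah(z)}\,\widehat{W_z}(a)$.

(ii) *$W_z(0)=\gamma(z)$. The derivative $\gamma'$ is even, takes values in $[\frac12,1)$, and increases on $[0,\infty)$.*

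(iii) *For each $y\ge0$, both $W_z(y)$ and $W_z'(y)$ increase in $z$.*

**Proof.** By oddness we may take $z>0$.

(i) We have $\bar F_a(z)=\frac12-B(a)^{-1}\int_0^ze^{-ah(t)}dt$. By (A.4),
$$-B(a)\,\partial_a\bar F_a(z)=\int_0^z\{\hat g(a)-h(t)\}e^{-ah(t)}\,dt .$$
Let $\lambda_z$ be the image under $h$ of Lebesgue measure on $(0,z)$. The right side is the Laplace transform of the signed measure $(g*\lambda_z)(u)\,du-u\,\lambda_z(du)$, the convolution being taken on $[0,\infty)$.

For $z=\infty$ the transform vanishes by (A.4), so the measure vanishes. On $[0,h(z))$ the measure for finite $z$ coincides with the one for $z=\infty$, and so vanishes there too. At $u=h(z)+y$, with $y>0$, its density is $W_z(y)$.

(ii) Direct integration gives
$$W_z(0)=\int_0^z\frac{\cosh z\,dt}{\cosh z+\cosh t}=\coth z\,\Big[\log\frac{\cosh\frac{z+t}2}{\cosh\frac{z-t}2}\Big]_{t=0}^{t=z}=\gamma(z).$$
Moreover, $\gamma'(z)=1-\log(1+x)/(2x)$ with $x=\sinh^2z$. The remaining claims follow.

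(iii) Substituting $\sinh t=x\sinh z$ gives
$$W_z'(y)=e^{-y}\tanh z\int_0^1\Big(1+e^{-y}\sqrt{1-(1-x^2)\tanh^2z}\Big)^{-2}dx .$$
This increases in $z$. So does $W_z(y)=\gamma(z)+\int_0^yW_z'$. ∎

Now fix $\theta>0$, $v>0$ and $\delta\ge0$, and put $\tau=s+\theta$. Given $w,\nu>0$, let $a=\nu+sw$ and let $d>0$ solve $wh(d)=v$. Define
$$\Pi(x)=P_a\{wL_d(Z)>x\},\qquad R(w,\nu)=\Pi(\delta)+e^{-\tau\delta}\,\Pi(-\delta).$$

**Lemma A4.** *If $\nu\le\theta w$ and $w\le w^*$, then*
$$\frac{B(\nu+sw)}{B(\tau w^*)}\succeq0,\qquad B(\nu+sw)\,\{R(w,\nu)-R(w^*,\theta w^*)\}\succeq0 .$$

**Proof.** Move the parameters along two segments, keeping $v$ fixed. On the first, raise $\nu$ to $\theta w$ with $w$ fixed. On the second, raise $w$ to $w^*$ with $\nu=\theta w$, so that $a=\tau w$.

Let $a^0$ be the initial value of $a$. By (A.4), the derivative of $-\log B(a)$ is $\hat g(a)$ on the first segment. On the second it is
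$$\tau\hat g(a)=w^{-1}\{\tfrac12+\widehat{g'}(a)\}.$$
Both are completely monotone in $s$. Integrating and exponentiating gives $B(a^0)/B(a)\succeq0$ at every point of the path. This proves the first claim.

For the second claim it suffices to show that $-B(a)\dot R\succeq0$, where the dot denotes differentiation along the path. We can then multiply by $B(a^0)/B(a)$ and integrate.

If $\delta\ge2wd$, then $R=e^{-\tau\delta}$, which does not involve $(w,\nu)$. The product $wd$ is constant on the first segment. On the second, $\dot d=-\gamma(d)/w$, so $wd$ has derivative $d-\gamma(d)>0$. Thus $\delta\ge2wd$ holds on at most an initial part of the path. Since $R$ is continuous along the path, we need only treat $\delta<2wd$.

In that case let $z_+\ge d$ solve $wL_d(z_+)=\delta$, and put $z_-=2d-z_+$. These points do not depend on $s$. They satisfy $|z_-|\le z_+$ and $wh(z_+)=wh(z_-)+\delta$, and
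$$R=\bar F_a(z_+)+e^{-\tau\delta}\bar F_a(z_-).$$

On the first segment $z_\pm$ are fixed. Lemma A3(i) gives
$$-B(a)\dot R=e^{-ah(z_+)}\Big\{\widehat{W_{z_+}}(a)+e^{-(\theta-\nu/w)\delta}\,\widehat{W_{z_-}}(a)\Big\}.$$
This is completely monotone, because $W_{z_+}\ge|W_{z_-}|$ and $\nu/w\le\theta$.

On the second segment, $e^{-\tau\delta}e^{-ah(z_-)}=e^{-ah(z_+)}$ and $\dot z_++\dot z_-=-2\gamma(d)/w$. Also $a\widehat{W_z}(a)=\gamma(z)+\widehat{W_z'}(a)$. Therefore
$$-B(a)\dot R=\frac{e^{-ah(z_+)}}w\Big\{\gamma(z_+)+\gamma(z_-)-2\gamma(d)+\widehat{W_{z_+}'}(a)+\widehat{W_{z_-}'}(a)\Big\}.$$
By Lemma A3(ii), $\gamma(d+x)+\gamma(d-x)$ increases in $x\ge0$, so $\gamma(z_+)+\gamma(z_-)\ge2\gamma(d)$. By Lemma A3(iii) and oddness, $W'_{z_+}+W'_{z_-}\ge0$. The expression is therefore completely monotone. ∎

### A.3 Proof of Proposition 1

In Steps 1–3 we assume $\theta_m=\theta$, so that $a_m=\tau w_m$.

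*Step 1: all pairs $(w_i,\nu_i)$ are equal.* Let there be $r$ coordinates, with common values $w$ and $a$. Since $L_D(z)>0$ exactly when $z>D$, Lemma A1 gives
$$Q=\int f_s(wh(D_r))\prod_{i=2}^r\sin^{a-1}\phi_i\,d\phi .$$
Lemma A2 with $v_0=0$ yields (A.1).

*Step 2: $J$ has at most one element.* Consider an index $i\ne m$ such that $\theta_i\le\theta$ and every other coordinate has ratio exactly $\theta$. Let $z'$ denote the other coordinates, and put
$$A=\sum_{l\ne i}w_lh(z_l),\qquad A'=\sum_{l\ne i}w_lh(z_l-2d_l).$$
Define $\Pi$ and $R$ for coordinate $i$, with $v=w_ih(d_i)$.

The reflection $z_l\mapsto2d_l-z_l$, $l\ne i$, preserves Lebesgue measure and exchanges $A$ and $A'$. The set $\{A=A'\}$ is null. Hence
$$Q=B(a_i)\int e^{-\tau A}\,\Pi(A'-A)\,dz'=B(a_i)\int_{A<A'}e^{-\tau A}R(w_i,\nu_i)\,dz',$$
where $R$ is evaluated at $\delta=A'-A$.

Let $Q^*$ be the integral obtained by giving coordinate $i$ the parameters $(w_m,\nu_m)$, with $d_i$ adjusted to preserve $w_ih(d_i)$. Since $e^{-\tau A}\succeq0$, Lemma A4 gives
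$$Q\succeq\frac{B(a_i)}{B(a_m)}\,Q^*,\qquad\frac{B(a_i)}{B(a_m)}\succeq0 .$$
Make this replacement first for the element of $J$, if there is one, and then for each remaining $i\ne m$. The value of $V(d)$ never changes. The final system is covered by Step 1, and (A.1) follows.

*Step 3: $J$ has $r\ge2$ elements.* Let $w$ and $a$ be their common weight and exponent, and form $D_r$ from $(d_i)_{i\in J}$. By Lemma A1,
$$Q=\int Q^{D_r}\prod_{i=2}^r\sin^{a-1}\phi_i\,d\phi .$$
Here $Q^{D}$ is the integral for the system in which $J$ is replaced by one coordinate with the same parameters and with shift $D$. Step 2 gives
$$Q^{D}\succeq B(a)\,f_s\big(v_0+wh(D)\big)\prod_{i\notin J\cup\{m\}}B(a_i),\qquad v_0=\sum_{i\notin J}w_ih(d_i).$$
Integrating and applying Lemma A2 proves (A.1).

*Step 4: $\theta_m>\theta$.* Let $P^0$ be the law of $Z$ with $\nu_m$ replaced by $\theta w_m$. By Steps 1–3, inequality (3.2) holds under $P^0$.

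The density of $P$ with respect to $P^0$ is proportional to $\omega(w_mh(z_m))$, where $\omega(y)=e^{-(\theta_m-\theta)y}$. Put $v=V(d)$ and $C=\{w_mh(z_m)>v\}$. Then
$$(\mathbf 1_{K_d}-\mathbf 1_C)\,\{\omega(w_mh(z_m))-\omega(v)\}\ge0,$$
because both factors are nonpositive on $C$ and nonnegative outside it. Consequently
$$\int_{V\in U}(\mathbf 1_{K_d}-\mathbf 1_C)\,\omega(w_mh(z_m))\,dP^0\ \ge\ \omega(v)\int_{V\in U}(\mathbf 1_{K_d}-\mathbf 1_C)\,dP^0\ \ge\ 0 .$$
This is (3.2) under $P$. ∎
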